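\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\lge}{\log(1/\eps)}

\title{The protection given by priority scaling\\ in proportionally fair networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some classes of a bandwidth sharing network undergo a traffic surge, the
others can be protected by giving the surging flows a small weight, of order
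$1/K$. The surging flows then accumulate until their total weight secures the
bandwidth they need. We ask how much protection is left once they have done so.
We consider a fixed network under weighted proportional fairness, with Poisson
arrivals and exponential flow sizes, in steady state at relative distance $\eps$
from capacity. The answer depends on an integer $\Delta$, the rank of the routing
matrix of the critical links minus the rank of its surging columns. If
$\Delta\ge1$, the mean weighted number of flows is equivalent to $\Delta/\eps$ as
$K\to\infty$ and $\eps\to0$ in any manner, and every stable policy leaves at
least order $1/\eps$ flows in the protected classes. If $\Delta=0$, these classes
hold $O(\lge+1/(K\eps))$ flows on average, uniformly in $K$. In this second case,
some stable policy avoids the logarithm if and only if the surging classes alone
can saturate all the critical links at once. The main tool is an exponential
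moment bound that is uniform over all weight vectors. For one surging class with
a unique bottleneck, it also shows that the averaged service rate of the surge
approaches the available bandwidth at least at an explicit exponential rate,
which the linear network attains.
\end{abstract}

\section{Introduction}

A network facing a traffic surge should protect the classes that are not
responsible for it, and should still serve the surge. Strict priority can fail on
the second count. A low-priority flow must wait until all the links on its route
have spare capacity at the same time, so the network may be unstable although no
link is overloaded \citep{BM01}.

\citet{FJP11} studied a softer mechanism, the priority scaling, for the bandwidth
sharing networks of \citet{MR00}. Each surging flow receives a weight of order
$1/K$, where $K$ is the size of the surge. As $K\to\infty$, the rescaled surging
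classes follow an averaged differential equation, and the other classes form a
fast Markov process driven by it. These authors observed that the equation can
have a positive equilibrium. A backlog of order $K$ then remains forever, and its
total weight is felt by the classes that were to be protected, however large $K$
is. They called a network robust stable when the surge drains, and studied this
property for work-conserving and monotone allocations.

In this paper we ask what the mechanism achieves when the surge need not drain.
How congested are the protected classes in the long run, and could another policy
do better? The question matters most when the load is at a small relative
distance $\eps$ from capacity, since the surge must then recover almost all the
bandwidth that the other classes leave unused.

The heavy traffic theory of proportional fairness fixes the weights before
letting $\eps\to0$. Diffusion limits were obtained by \citet{KKLW09} and
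\citet{YY12}, and stationary tail bounds by \citet{STZ14}. The result closest to
ours is that of \citet{WMSY22}. For a routing matrix of full row rank, $d$
critical links, fixed weights $r_i$ and a class of phase-type flow sizes, they
prove that the stationary numbers of flows $X_i$ satisfy
\[
\frac{d\min_i r_i}{\eps}+o(1/\eps)\le \E\sum_i r_iX_i\le
\frac{d\max_i r_i}{\eps}+o(1/\eps).
\]
Under the priority scaling the two sides differ by a factor of order $K$, and the
remainder is not controlled as $K\to\infty$. Moreover the limits are taken in the
order opposite to that of \citet{FJP11}. We shall see that when protection is
possible and $K$ is large, the congestion of the protected classes is of much
smaller order than $1/\eps$.

Logarithms are familiar in optimal control. They give the size of safety stocks
in \citet{BW01} and \citet{Meyn05}. They appear in the tradeoffs between delay
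and utility of \citet{Neely06}, and together with the order $1/\eps$ in the
tradeoffs for a single queue of \citet{SM13}. Threshold policies for bandwidth
sharing networks with local traffic on every link were built by \citet{BJ20},
following \citet{HMSY14}. All these policies are designed to maintain a stock of
work. The priority scaling has no threshold, and when $K$ is very large it needs
no knowledge of the load.

\subsection*{Contribution:}

We work with weighted proportional fairness on an arbitrary fixed network, with
Poisson arrivals and exponential flow sizes. Our first result is an estimate of
$\E\sum_i r_iX_i$ with an explicit leading term and an error that is uniform in
the weights. For the priority scaling it yields a dichotomy, according to whether
the routes of the surging classes, restricted to the critical links, span those
of all the classes.

Second, we find the order of the smallest mean number of protected flows over all
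stable policies. A second condition enters, namely whether the surging classes
alone can fill all the critical links. For $K\ge1/(\eps\lge)$, the mean number of
protected flows behaves as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
The surging classes & Best policy & Priority scaling\\
\hline
do not span & $\Theta(1/\eps)$ & $\Theta(1/\eps)$\\
span but do not fill & $\Theta(\lge)$ & $\Theta(\lge)$\\
span and fill & $\Theta(1)$ & $O(\lge)$\\
\hline
\end{tabular}
\end{center}
Thus, whenever some policy brings the protected classes below the order $1/\eps$,
the priority scaling brings them down to a logarithm. Finally, for one surging
class with a unique bottleneck, we bound the equilibria of the averaged equation,
with a constant that is attained on the linear network.

The difficulty is that classes with different weights move on different time
scales, so that the fluctuations of the fast classes hide the drift of the slow
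ones. We start from the Lyapunov function of \citet{Mas07}, whose role as a rate
function for equal weights is studied in \citet{JL14}. We regularize it at every
time scale and compare the exponential moments of the regularizations. The
regularization is a variant of the Moreau envelope, and the comparison across
scales is in the spirit of the analysis of stochastic gradient descent by
\citet{SZ13}. The resulting bound is then combined with the quadratic test
function of \citet{WMSY22}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and
proves the uniform estimates. In Section~\ref{sec:best} we compare the priority
scaling with the best policy and give examples. Section~\ref{sec:one} treats a
single surging class, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

\subsection*{Notation}

We write $|x|$ for the $l_1$-norm, $r.x=(r_ix_i)_i$, $x\cdot y$ for the usual
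scalar product, $x_S$ for the restriction of $x$ to a set $S$ of coordinates, and
$\one$ for a vector of ones. We set $0\log0=0$. The letters $C$ and $\gamma$
denote positive constants that may change from line to line. They may depend on
the data $A,c,\mu,\nu,\omega$ introduced below, but never on $\eps$, on $K$, on
the weights $r$ or on the state. We write $f\asymp g$ if $\gamma g\le f\le Cg$
for all small enough $\eps$.

\subsection{Weighted proportional fairness and the priority scaling}

There are $N$ classes and finitely many links. The capacity region is
\[
\CC=\{\eta\in\R_+^N: A\eta\le c\},
\]
where the capacities $c_\ell$ are positive and $A$ is a nonnegative matrix with
no zero column. Class $i$ uses link $\ell$ if $A_{\ell i}>0$. For $v\in\R^N_+$,
the proportionally fair allocation $\phi(v)$ is the maximizer of
$\sum_i v_i\log\eta_i$ over $\CC$ such that $\phi_i(v)=0$ when $v_i=0$.

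Flows of class $i$ arrive as a Poisson process of rate $\lambda_i$ and have
exponential sizes of mean $1/\mu_i$. The load is $\rho_i=\lambda_i/\mu_i$. Given
weights $r\in(0,1]^N$, the numbers of flows form a Markov process $X$ with rates
\[
q(x,x+e_i)=\lambda_i,\qquad q(x,x-e_i)=\mu_i\phi_i(r.x).
\]
We call $V=r.X$ the weighted state. Without a time index, $X$ and $V$ denote
stationary versions.

In the \emph{priority scaling}, the classes are split into two nonempty sets, the
surging classes $S$ and the protected classes $P$ (the stable classes of
\citealp{FJP11}). For fixed $\omega_i\in(0,1]$ and a parameter $K\ge1$,
\begin{equation}\label{eq:scaling}
r_i=\omega_i/K\quad(i\in S),\qquad r_j=1\quad(j\in P).
\end{equation}
Then $|V|$ is the number of protected flows plus the rescaled backlog of the
surge.

It is convenient to allow \emph{frozen} classes. By this we mean that $r_i=0$ and
that $V_i$ is a constant $z_i>0$, while the other coordinates of $V$ jump as
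before. When all the surging classes are frozen, $V_P$ is the fast process $U^z$
of \citet{FJP11}. No class is frozen unless we say so.

\subsection{Critical links}

Fix $\nu\in\CC$ with positive coordinates. We keep $\mu$ fixed and take
\begin{equation}\label{eq:load}
\rho=\frac{\nu}{1+\eps},\qquad 0<\eps\le\frac12 .
\end{equation}
The set of critical links is $T=\{\ell:(A\nu)_\ell=c_\ell\}$, and we assume that
it is nonempty. Let $B$ be the matrix of the rows of $A$ in $T$, let $d$ be its
rank, and let $B_S$ consist of its columns in $S$.

\begin{definition}
The \emph{defect} of the surge is $\Delta=d-\operatorname{rank}B_S$. The surging
classes \emph{span} if $\Delta=0$. They \emph{fill} if some $\eta\in\CC$ with
$\eta_P=0$ saturates every link of $T$.
\end{definition}

A \emph{basis} is a set $b$ of $d$ classes whose columns in $B$ are linearly
independent. Choose $d$ independent rows of $B$, and let $\det_b$ be the minor on
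these rows and the columns $b$. Define a probability on bases by
\begin{equation}\label{eq:tau}
\mathsf p_r(b)\ \propto\ ({\det}_b)^2\prod_{i\in b}\frac{\nu_i}{\mu_ir_i},
\qquad\text{and set}\qquad
\tau(r)=\sum_b\mathsf p_r(b)\sum_{i\in b}r_i .
\end{equation}
Another choice of rows multiplies all the minors by the same factor, so $\tau(r)$
is well defined.

\section{Steady state estimates uniform in the weights}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under the priority scaling \eqref{eq:scaling} and the load \eqref{eq:load}, the
following hold for all $K\ge1$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] If $\Delta\ge1$, then
$\bigl|\eps\,\E|V|-\Delta\bigr|\le C\bigl(K^{-1}+\sqrt\eps\,\lge\bigr)$.
\item[(b)] If $\Delta=0$, then $\E|V|\le C\bigl(\lge+(K\eps)^{-1}\bigr)$.
\end{enumerate}
\end{theorem}

It follows from an estimate that allows any number of priority levels. For a
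single link, the leading term is the classical one for discriminatory processor
sharing \citep{RS96}.

\begin{theorem}\label{thm:weights}
Under the load \eqref{eq:load}, for all $r\in(0,1]^N$,
\begin{equation}\label{eq:crude}
\Bigl|\E|V|-\frac{\tau(r)}\eps\Bigr|\le \frac{C\lge}{\sqrt\eps}.
\end{equation}
If every critical link is used by a class $i$ with $r_i\le\Lambda\min_jr_j$,
then, with $C$ depending also on $\Lambda$,
\begin{equation}\label{eq:fine}
\Bigl|\E|V|-\frac{\tau(r)}\eps\Bigr|\le
C\Bigl(\lge+\sqrt{\tau(r)\,\eps^{-1}\lge}\Bigr).
\end{equation}
\end{theorem}

Both theorems rest on a bound for the function introduced by \citet{Mas07},
\[
L(v)=\max_{\eta\in\CC}\sum_iv_i\log\frac{\eta_i}{\rho_i}.
\]
If some classes are frozen, let $L_0$ be the maximum of
$\sum_{i\text{ frozen}}z_i\log(\eta_i/\rho_i)$ over the $\eta\in\CC$ such that
$\eta_j=\rho_j$ for all the other classes. If none is, let $L_0=0$. In both cases
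$L_0\ge0$.

\begin{proposition}\label{prop:exp}
Let the load be given by \eqref{eq:load}, where $T$ is allowed to be empty. For
every $\theta\in(0,1)$ there is a constant $C$ such that, for all $r\in[0,1]^N$
and all values $z_i>0$ of the frozen coordinates, $V$ is positive recurrent and
\[
\E\, e^{\theta L(V)}\le \eps^{-C}e^{L_0}.
\]
\end{proposition}

The proofs are organized as follows.
\begin{itemize}
\item We define a regularization $F_\sigma$ of $L$ for each time scale $\sigma$,
and prove a drift inequality for it (Step 1).
\item We compare $F_\sigma$ with $F_{\sigma'}$ when no class has its own time
scale between $\sigma$ and $\sigma'$ (Step 2). Moving $\sigma$ from $1$ to
$\infty$ then gives the proposition (Step 3).
\item We express $\E|V|-\tau(r)/\eps$ through the unused capacity of the critical
links, and bound it with the proposition (Steps 4 and 5).
\end{itemize}

\subsection{Proofs of Proposition~\ref{prop:exp} and Theorems~\ref{thm:main}
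and~\ref{thm:weights}}\label{sec:proof}

We first change units. Measure the rate of class $i$ in multiples of $\rho_i$,
and replace $A_{\ell i}$ by $A_{\ell i}\nu_i/c_\ell$. This preserves proportional
fairness, the bases, the defect and the filling property. The new matrix does not
depend on $\eps$, and
\[
\CC=\{\eta\ge0:A\eta\le(1+\eps)\one\},\qquad A\one\le\one,
\]
with equality in the last relation exactly on $T$. We have
$\CC\subset[0,\bar\eta]^N$ for a constant $\bar\eta$, and
$\gamma\le\lambda_i\le C$. The generator of $V$ is
\[
\Omega f(v)=\sum_{i:\,r_i>0}\lambda_i\Bigl[f(v+r_ie_i)-f(v)
+\phi_i(v)\bigl(f(v-r_ie_i)-f(v)\bigr)\Bigr].
\]
Put $m_i=\lambda_ir_i$. Since $(1+\eps)\one\in\CC$,
\begin{equation}\label{eq:Llow}
L(v)=\sum_iv_i\log\phi_i(v)\ge|v|\log(1+\eps)\ge\eps|v|/2 .
\end{equation}

\subsubsection*{Step 1: a drift inequality at every time scale}

Fix $\theta<\theta_0<\beta<1$. In Steps 1 to 3, constants may depend on these
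numbers. For $t,x>0$ let $g_t(x)=(x^t-1)/t$, which is nondecreasing in both $t$
and $x$. Let
\[
\Psi(x)=-\int_1^xg_\beta(1/s)\,ds .
\]
This function is finite at $0$, with $\Psi(1)=\Psi'(1)=0$ and
$\Psi''(x)=x^{-1-\beta}$. On $[0,\bar\eta]$ it is therefore strongly convex and
lies between $\gamma(x-1)^2$ and $C(x-1)^2$. For $\sigma\ge1$ define
\[
F_\sigma(v)=\max_{\eta\in\CC}J_v(\eta),\qquad
J_v(\eta)=\sum_i\bigl(v_i\log\eta_i-\sigma m_i\Psi(\eta_i)\bigr).
\]
Each summand is strictly concave with infinite slope at $0$, because $m_i>0$ or
$v_i>0$. Hence the maximizer, denoted by $\eta$ in Steps 1 and 2, is unique and
has positive coordinates. By the envelope theorem,
\[
-\partial_\sigma F_\sigma(v)=D_\sigma(v):=\sum_im_i\Psi(\eta_i)\in[0,C].
\]
Also $F_\sigma\ge J_v(\one)=0$ and $L-C\sigma\le F_\sigma\le L$. We claim that
there is a constant $C_1$ such that
\begin{equation}\label{eq:drift}
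\Omega e^{tF_\sigma}\le\frac{\gamma t}{\sigma}\,e^{tF_\sigma}
\,(C_1-\sigma D_\sigma)\qquad(\sigma\ge1,\ 0<t\le\theta_0).
\end{equation}

Let $a_i^\pm=(F_\sigma(v\pm r_ie_i)-F_\sigma(v))/r_i$, where $a_i^-$ is needed
only if $v_i\ge r_i$. Writing $\phi=\phi(v)$,
\begin{equation}\label{eq:gen}
e^{-tF_\sigma}\,\Omega e^{tF_\sigma}
=t\sum_{i:\,r_i>0}m_i\bigl[g_{tr_i}(e^{a_i^+})+\phi_i\,g_{tr_i}(e^{a_i^-})\bigr].
\end{equation}
Optimality of $\eta$ gives $\nabla J_v(\eta)\cdot(\xi-\eta)\le0$ for all
$\xi\in\CC$. Expand $J_v$ around $\eta$. The remainders of all the summands are
nonpositive, and keeping only the $i$th we get, for positive $\xi\in\CC$,
\[
J_v(\xi)\le F_\sigma(v)-v_i\Bigl(\frac{\xi_i}{\eta_i}-1-\log\frac{\xi_i}{\eta_i}\Bigr)
-\gamma\sigma r_i(\xi_i-\eta_i)^2 .
\]
Choose a constant $x_0\in(0,1)$ so small that $x_0^\beta+x_0^{1-\beta}\le1/2$ and
$g_{\theta_0}(e/x)\le g_\beta(1/x)$ for $x\le x_0$. Take for $\xi$ the maximizer
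at $v\pm r_ie_i$, so that $F_\sigma(v\pm r_ie_i)=J_v(\xi)\pm r_i\log\xi_i$. Since
$\log\xi_i\le\log(\eta_i\vee x_0)+|\xi_i-\eta_i|/x_0$,
\[
a_i^+\le\log\xi_i-\gamma\sigma(\xi_i-\eta_i)^2\le\log(\eta_i\vee x_0)+C/\sigma .
\]
If $v_i\ge r_i$, then
\[
a_i^-\le-\log\eta_i+1-\frac{\xi_i}{\eta_i}-\gamma\sigma(\xi_i-\eta_i)^2
\le-\log\eta_i+\min\Bigl(1,\frac C{\sigma\eta_i^2}\Bigr).
\]
Use the first term of the minimum when $\eta_i<x_0$, and the second otherwise. As
$tr_i\le\theta_0$, we obtain
\begin{equation}\label{eq:jumps}
g_{tr_i}(e^{a_i^+})\le g_\beta(\eta_i\vee x_0)+C/\sigma,\qquad
g_{tr_i}(e^{a_i^-})\le g_\beta(1/\eta_i)+C/\sigma .
\end{equation}

We now eliminate $\phi$. The inequality $\nabla J_v(\eta)\cdot(\phi-\eta)\le0$
reads
\[
\sum_iv_i\Bigl(\frac{\phi_i}{\eta_i}-1\Bigr)
+\sigma\sum_im_i\,g_\beta(1/\eta_i)(\phi_i-\eta_i)\le0 .
\]
The first sum is at least $\sum_iv_i\log(\phi_i/\eta_i)$, which is nonnegative by
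the definition of $\phi$. Hence the second sum is nonpositive. With
\eqref{eq:gen} and \eqref{eq:jumps}, this gives
\[
e^{-tF_\sigma}\,\Omega e^{tF_\sigma}\le
t\sum_im_i\bigl[g_\beta(\eta_i\vee x_0)+\eta_i\,g_\beta(1/\eta_i)\bigr]+Ct/\sigma .
\]
If $\eta_i\ge x_0$, the bracket equals
$-(\eta_i^\beta-1)(\eta_i^{1-\beta}-1)/\beta$. If $\eta_i<x_0$, it is at most
$-1/(2\beta)$. In both cases it is at most $-\gamma\Psi(\eta_i)$, and
\eqref{eq:drift} follows.

\subsubsection*{Step 2: crossing a gap between time scales}

Let $M\ge1$ be a number to be chosen. In this step the constants do not depend on
$M$. Let $1\le\sigma<\sigma'\le\infty$, and suppose that each class is either
\emph{fast}, meaning $\sigma r_i\ge M^2/\eps^2$, or \emph{slow}, meaning
$r_i\le1/\sigma'$. Set $F_\infty=L_0$. We claim that
\begin{equation}\label{eq:gap}
\sigma D_\sigma(v)\le2C_1\quad\Longrightarrow\quad
(1-C_2/M)\,F_\sigma(v)\le F_{\sigma'}(v)+CM
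\end{equation}
for a constant $C_2$.

Put $u_i=(\sigma r_i)^{-1/2}$ for fast classes and $u_i=\eps/M$ for slow ones.
Then $u_i\le\eps/M$ and $\sigma r_iu_i^2\le1$ for all $i$. The hypothesis in
\eqref{eq:gap} gives $|\eta_i-1|\le Cu_i$ for every fast class. Define $\xi_i=1$
for fast classes and $\xi_i=e^{-C_3u_i}\eta_i$ for slow ones.

For a large enough constant $C_3$ we have $\xi\in\CC$. Indeed, the constraint of
a link used by no slow class holds because $A\one\le\one$. On any other link
$\ell$, the number $s=1+\eps-\sum_{i\text{ fast}}A_{\ell i}$ is at least the
smallest positive entry of $A$. Therefore
\[
\sum_{i\text{ slow}}A_{\ell i}\eta_i\le s+C\eps/M\le s\,e^{C_3\eps/M},
\]
which is the constraint for $\xi$.

Using $\xi$ in the definition of $F_{\sigma'}$ gives
$F_{\sigma'}(v)\ge\sum_{i\text{ slow}}v_i\log\xi_i-C$. This also holds for
$\sigma'=\infty$, where the slow classes are the frozen ones. Consequently
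\[
F_\sigma(v)\le\sum_iv_i\log\eta_i\le F_{\sigma'}(v)+C+C\,u\cdot v .
\]
On the other hand $\one+Mu\le(1+\eps)\one$ belongs to $\CC$, so
\[
F_\sigma(v)\ge J_v(\one+Mu)\ge\tfrac12M\,u\cdot v-CM^2 .
\]
Eliminating $u\cdot v$ proves \eqref{eq:gap}.

\subsubsection*{Step 3: proof of the proposition}

Fix $M>\max(1,C_2)$ such that $\kappa=1-C_2/M$ satisfies
$\kappa^{N+1}\ge\theta/\theta_0$.

We first check integrability. Take $\sigma'=\infty$, and take $\sigma$ so large
that every class with $r_i>0$ is fast. By \eqref{eq:gap}, $F_\sigma$ is bounded
on the set of states $\{\sigma D_\sigma\le2C_1\}$. This set is finite, by
\eqref{eq:Llow} and $F_\sigma\ge L-C\sigma$. Outside it, \eqref{eq:drift} bounds
$\Omega e^{\theta_0F_\sigma}$ by a negative multiple of $e^{\theta_0F_\sigma}$.
By the Foster--Lyapunov criterion, the irreducible process $V$ is positive
recurrent and $e^{\theta_0F_\sigma(V)}$ is integrable. Hence so is
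$e^{\theta_0L(V)}$, and $V$ has moments of all orders. The transition rates are
bounded, so $\E\,\Omega f(V)=0$ whenever $f(V)$ is integrable.

Let $\Phi(\sigma,t)=\E\,e^{tF_\sigma(V)}$ for $t\le\theta_0$. Taking expectations
in \eqref{eq:drift} gives, for every finite $\sigma\ge1$,
\begin{equation}\label{eq:tilt}
\E\bigl[e^{tF_\sigma}\sigma D_\sigma\bigr]\le C_1\Phi(\sigma,t).
\end{equation}
It follows that $-\sigma\,\partial_\sigma\Phi\le C_1\Phi$, and so
\begin{equation}\label{eq:mono}
\Phi(\sigma,t)\le(\sigma'/\sigma)^{C_1}\Phi(\sigma',t)
\qquad(1\le\sigma\le\sigma'<\infty).
\end{equation}
If $\sigma$ and $\sigma'$ are as in Step 2 and $t/\kappa\le\theta_0$, then
\eqref{eq:tilt}, Markov's inequality and \eqref{eq:gap} give
\begin{equation}\label{eq:cross}
\Phi(\sigma,t)\le2\,\E\bigl[e^{tF_\sigma};\ \sigma D_\sigma\le2C_1\bigr]
\le C\,\Phi(\sigma',t/\kappa).
\end{equation}

Consider the intervals $[1/r_i,\ M^2/(\eps^2r_i)]$ for $r_i>0$. The complement of
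their union in $[1,\infty)$ has at most $N+1$ components, and the endpoints of
each component satisfy the assumption of Step 2. Move $\sigma$ from $1$ to
$\infty$, using \eqref{eq:mono} on the union of the intervals and
\eqref{eq:cross} on the components of the complement. The factors from
\eqref{eq:mono} have product at most $(M/\eps)^{2NC_1}$. The exponent starts at
$\theta$ and never exceeds $\theta\kappa^{-N-1}\le\theta_0$. Thus
\[
\Phi(1,\theta)\le C\,(M/\eps)^{2NC_1}e^{\theta_0L_0}.
\]
Since $L\le F_1+C$ and $\eps\le1/2$, Proposition~\ref{prop:exp} is proved.

\subsubsection*{Step 4: the leading term}

From now on no class is frozen. Let $I=(1+\eps)\one-B\phi(v)\ge0$ be the vector
of unused capacities of the critical links. Stationarity gives $\E\phi(V)=\one$,
so
\begin{equation}\label{eq:idle}
B(\one-\phi)=I-\eps\one,\qquad \E I=\eps\one .
\end{equation}

For each $v$, choose Lagrange multipliers $p\ge0$ for the program defining
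$\phi(v)$, and put $q=A^\top p$. The multipliers vanish on unsaturated links, and
$v_i=q_i\phi_i$ for all $i$. In particular $|v|=(1+\eps)|p|$. Moreover
\begin{align*}
L(v)&=\sum_iq_i(\phi_i\log\phi_i-\phi_i+1)+p\cdot\bigl((1+\eps)\one-A\one\bigr)\\
&\ge\gamma\sum_iq_i(\phi_i-1)^2+\gamma\sum_{\ell\notin T}p_\ell .
\end{align*}
Hence $(v_i-q_i)^2$ and $(\sum_{\ell\notin T}p_\ell)^2$ are at most $C|v|L(v)$.
The vector $k=k(v)=B^\top p_T$ therefore satisfies
\begin{equation}\label{eq:k}
|v-k|\le C\sqrt{|v|L(v)},\qquad k\cdot(\one-\phi)=-\eps|p_T|=-\eps|k| .
\end{equation}
The second relation uses \eqref{eq:idle}, $p_T\cdot I=0$ and $B\one=\one$.

Let $H$ be the row space of $B$, and let $\Pi$ be the orthogonal projection onto
$H$ for the scalar product $\langle x,y\rangle=\sum_ix_iy_i/m_i$. For a basis
$b$, let $\Pi_bx$ be the unique vector of $H$ that agrees with $x$ on $b$.
Jacobi's formula for weighted least squares \citep[see][]{BT90} states that $\Pi$
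is the average of the $\Pi_b$ with weights proportional to
$({\det}_b)^2\prod_{i\in b}m_i^{-1}$. In the original units, these weights are
the $\mathsf p_r(b)$ of \eqref{eq:tau}. The maps $\Pi_b$ do not depend on $r$ or
$\eps$, and $(\Pi_b)_{ii}=\ind\{i\in b\}$. Thus
\[
|\Pi x|\le C|x|,\qquad\sum_ir_i\Pi_{ii}=\tau(r).
\]

Following \citet{WMSY22}, we apply the generator to
$f(v)=\frac12\langle\Pi v,\Pi v\rangle$:
\[
\Omega f(v)=\Pi v\cdot(\one-\phi)+\frac12\sum_ir_i\Pi_{ii}(1+\phi_i).
\]
The last term has mean $\tau(r)$. Write $\Pi v=k+\Pi(v-k)$. By \eqref{eq:idle},
$|h\cdot(\one-\phi)|\le C|h|(|I|+\eps)$ for $h\in H$. So $\E\,\Omega f(V)=0$ and
\eqref{eq:k} give
\[
\bigl|\eps\,\E|V|-\tau(r)\bigr|\le C\,\E\Bigl[\sqrt{|V|L(V)}\,(|I|+\eps)\Bigr].
\]
Let $\tilde\E$ denote expectation under the probability with density
$(|I|+\eps)/((|T|+1)\eps)$. This density is at most $C/\eps$. By Jensen's
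inequality and Proposition~\ref{prop:exp} with $\theta=1/2$,
\begin{equation}\label{eq:EL}
\tilde\E L(V)\le2\log\tilde\E e^{L(V)/2}\le C\lge .
\end{equation}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:master}
\bigl(\E|V|-\tau(r)/\eps\bigr)^2\le C\lge\;\tilde\E|V| .
\end{equation}

\subsubsection*{Step 5: proof of the theorems}

By \eqref{eq:Llow} and \eqref{eq:EL}, $\tilde\E|V|\le C\eps^{-1}\lge$. With
\eqref{eq:master}, this proves \eqref{eq:crude}.

For \eqref{eq:fine}, put $r_{\min}=\min_ir_i$ and consider the rescaled workload
\[
w(v)=r_{\min}\sum_i(B^\top\one)_i\,v_i/m_i .
\]
Its coefficients lie in $[0,C]$, and $\Omega w=r_{\min}(|I|-|T|\eps)$. From
$\Omega(w^2)\ge2w\,\Omega w$ we get $\E[w|I|]\le|T|\eps\,\E w$. Hence
\[
\tilde\E w\le\E w\le C\,\E|V| .
\]
For $\ell\in T$, take a class $i$ that uses $\ell$ and has
$r_i\le\Lambda r_{\min}$. Then $w(k)\ge B_{\ell i}^2\,p_\ell/(\Lambda\lambda_i)$.
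Thus $|k|\le Cw(k)$, and by \eqref{eq:k},
\[
|v|\le Cw(v)+C|v-k|\le Cw(v)+\tfrac12|v|+CL(v).
\]
Therefore $\tilde\E|V|\le C(\E|V|+\lge)$. If $y$ denotes the left side of
\eqref{eq:fine}, then \eqref{eq:master} becomes
\[
y^2\le C\lge\,\bigl(y+\tau(r)/\eps+\lge\bigr),
\]
which implies \eqref{eq:fine}.

Consider finally the weights \eqref{eq:scaling}. Every basis contains at least
$\Delta$ protected classes. Some basis contains exactly $\Delta$, as one sees by
extending a maximal independent subset of $S$. In \eqref{eq:tau}, a basis with
$j$ protected classes has an unnormalized weight of order $K^{d-j}$. Hence
$|\tau(r)-\Delta|\le C/K$, and part (a) of Theorem~\ref{thm:main} follows from
\eqref{eq:crude}. If $\Delta=0$, no nonzero vector of $H$ vanishes on $S$, so
every critical link is used by a surging class. Then \eqref{eq:fine} applies with
$\Lambda=1/\min_i\omega_i$ and gives part (b). \qed

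\section{Comparison with the best policy}\label{sec:best}

A \emph{policy} is any map $\eta:\N^N\to\CC$ with $\eta_i(x)=0$ when $x_i=0$. It
may depend on all the parameters, and it may leave capacity unused. It is
\emph{stable} if the process with arrival rates $\lambda_i$ and departure rates
$\mu_i\eta_i(x)$ has a stationary distribution. Let $Q^*(\eps)$ be the infimum of
$\E|X_P|$ over all stable policies and their stationary distributions.

\begin{theorem}\label{thm:best}
Let the load be given by \eqref{eq:load}.
\begin{enumerate}
\item[(a)] If the surging classes do not span, then $Q^*(\eps)\asymp1/\eps$.
\item[(b)] If they span but do not fill, then $Q^*(\eps)\asymp\lge$.
\item[(c)] If they span and fill, then $Q^*(\eps)\asymp1$.
\end{enumerate}
\end{theorem}

The upper bounds in (a) and (b) follow from Theorem~\ref{thm:main} with
$K=1/\eps$. The other bounds are proved in the next two subsections. Proofs in
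this section use the units of Section~\ref{sec:proof}, and $\Omega$ denotes the
generator under the policy considered.

\subsection{Lower bounds}

We adapt drift and level crossing arguments that are standard for tradeoff
problems \citep{Neely06,SM13}. Fix a stable policy and a stationary distribution.
By truncation and dominated convergence, $\E\,\Omega f(X)=0$ for every Lipschitz
function $f$. In particular $\E\eta(X)=\one$, and \eqref{eq:idle} holds with
$\eta$ in place of $\phi$. Also $\Pr(X_j\ge1)\ge1/\bar\eta$ for every $j$, which
is the lower bound in (c).

Suppose that $\Delta\ge1$. There is a nonzero $h\in H$ that vanishes on $S$. Let
$Z=\sum_{j\in P}h_jX_j/\lambda_j$. Then $\Omega Z=h\cdot(\one-\eta)$, so
$\E|\Omega Z|\le C\eps$ by \eqref{eq:idle}. Let $f$ be the even $C^1$ function
with $f(0)=0$ and $f''=\ind_{[-n,n]}$. It is convex, and $|f'|\le n$. In the
expansion of $\Omega f(Z)$, all the remainders are nonnegative. Keeping only that
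of the arrivals of one class with $h_j\ne0$, we get
\[
\Omega f(Z)\ge-n|\Omega Z|+\gamma\,\ind\{|Z|\le n-C\}.
\]
Hence $\Pr(|Z|\le n-C)\le Cn\eps$. Since $|Z|\le C|X_P|$, taking for $n$ a small
multiple of $1/\eps$ gives $\E|X_P|\ge\gamma/\eps$ for small $\eps$. This proves
(a). The same argument with an arbitrary nonzero $h\in H$ shows that, whatever
$\Delta$ is,
\begin{equation}\label{eq:total}
\E|X|\ge\gamma/\eps .
\end{equation}

Suppose now that the surging classes do not fill. The set $\CC/(1+\eps)$ is
compact and does not depend on $\eps$, so $|I|+|\eta_P|\ge\gamma$ on $\CC$. Let
$\pi_n=\Pr(|X_P|=n)$ and $\pi_{-1}=0$. The balance of transitions between levels
$n-1$ and $n$ is
\[
\E\Bigl[\sum_{j\in P}\lambda_j\eta_j;\ |X_P|=n\Bigr]=\pi_{n-1}\sum_{j\in P}\lambda_j .
\]
Therefore
$\gamma\pi_n\le\E|I|+\E[\,|\eta_P|;\ |X_P|=n]\le C(\eps+\pi_{n-1})$. By
induction, $\Pr(|X_P|\le n)\le\eps\,C^{n+1}$. Taking for $n$ a small multiple of
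$\lge$ proves (b).

\subsection{A policy with a bounded mean number of protected flows}

Assume that the surging classes span and fill. We serve the protected classes
slightly above or below their loads according to a threshold, as in \citet{BJ20}.
The filling property will allow a threshold that does not depend on $\eps$.

Let $\CC_0=\{\eta\ge0:A\eta\le\one\}$, and take $\eta^0\in\CC_0$ with
$\eta^0_P=0$ and $B\eta^0=\one$. Because $\Delta=0$, the restriction map
$\ker B\to\R^P$ is onto. Choose a linear right inverse that sends $\one$ to
$\one-\eta^0$, and add $\eta^0$ to it. This gives an affine map
$\chi:\R^P\to\R^N$ with
\[
\chi(\zeta)_P=\zeta,\qquad B\chi(\zeta)=\one,\qquad\chi(0)=\eta^0,\qquad
\chi(\one)=\one .
\]
The only constraints of $\CC_0$ that are active at $\one$ are those of $T$. So
there is $\delta\in(0,1)$ such that $\chi$ maps $[1-\delta,1+\delta]^P$ into
$\CC_0$. Fix an integer $n_0\ge1$ with $2N(1-\delta)^{n_0}\le\delta/2$.

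If some protected class is empty, put $\zeta=0$. Otherwise put $\zeta_j=1-\delta$
if $x_j\le n_0$, and $\zeta_j=1+\delta$ if $x_j>n_0$. Serve each protected class
$j$ at rate $\zeta_j$, and each nonempty surging class $i$ at rate
$(1+\eps)\chi_i(\zeta)$. This allocation belongs to $\CC=(1+\eps)\CC_0$, and
$X_P$ is a Markov process by itself.

Let $\psi(n)=(1-\delta)^{n\wedge n_0}$. Inspecting the cases $x_l=0$,
$0<x_l<n_0$, $x_l=n_0$ and $x_l>n_0$ shows that, for $l\in P$,
\[
\Omega\psi(x_l)\le\lambda_l\delta\bigl((1-\delta)^{n_0}-\ind\{x_l=0\}\bigr).
\]
Put $W_j=x_j/\lambda_j+(2/\delta)\sum_{l\in P}\psi(x_l)/\lambda_l$. If $x_j>n_0$,
then
\[
\Omega W_j\le1-\zeta_j-2\,\ind\{\zeta=0\}+\delta/2\le-\delta/2 .
\]
The jumps of $W_j$ are bounded, so
$\Omega\sum_{j\in P}W_j^2\le C-\gamma|x_P|$. Hence $X_P$ has an ergodic
stationary version with $\E|X_P|\le C$, and for this version $\E\zeta=\one$.

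Since $\chi$ is affine, the mean rate offered to a surging class is
$(1+\eps)\chi_i(\one)=1+\eps$, while its load is $1$. Each surging class is thus
a queue whose arrivals and potential departures are jointly stationary and
ergodic, the latter having the larger rate. The construction of \citet{Loynes62}
gives a stationary version of the whole process. This completes the proof of
Theorem~\ref{thm:best}. \qed

\subsection{Consequences for the priority scaling}

The next lemma shows that the protected classes can be large only if the backlog
of the surge is large.

\begin{lemma}\label{lem:backlog}
Consider weighted proportional fairness with $r_j=1$ for $j\in P$, the surging
classes being frozen or not. If the vector equal to $0$ on $S$ and to
$(1+\delta)\rho_j$ on $P$ belongs to $\CC$, where $\delta>0$, then
\[
\delta\,\E|V_P|\le(1+\delta)\,\E|V_S|+N .
\]
\end{lemma}

\begin{proof}
The optimality condition for $\phi$, applied to this vector, gives
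$\sum_jv_j(1+\delta)/\phi_j\le|v|$, where the sum is over the nonempty protected
classes. Since $x+1/x\ge2$, it follows that
$\sum_{j\in P}v_j\phi_j\ge(1+\delta)(|v_P|-|v_S|)$. Therefore
\[
\Omega\sum_{j\in P}\frac{v_j^2}{2\lambda_j}\le-\delta|v_P|+(1+\delta)|v_S|
+\frac12\sum_{j\in P}(1+\phi_j),
\]
and it remains to take expectations.
\end{proof}

Put $K_\eps=1/(\eps\lge)$.

\begin{corollary}\label{cor:orders}
Under the priority scaling and the load \eqref{eq:load}, the following hold
uniformly in $K\ge1$.
\begin{enumerate}
\item[(a)] If the surging classes do not span, then $\E|X_P|\asymp1/\eps$. If in
addition every critical link is used by a surging class, then
$\E|X_S|\asymp K/\eps$.
\item[(b)] If they span but do not fill, then $\E|X_S|\asymp K\lge+1/\eps$. If in
addition $K\ge K_\eps$, then $\E|X_P|\asymp\lge$.
\item[(c)] If they span and $K=K_\eps$, then $\E|X_P|\le C\lge$ and
$\E|X|\asymp1/\eps$.
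\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, since $|X_P|\le|V|$ and
$|X_S|\le CK|V|$. The lower bounds on $\E|X_P|$ and $\E|X|$ are
Theorem~\ref{thm:best} and \eqref{eq:total}. Suppose that every critical link is
used by a surging class, as is the case when $\Delta=0$. Then
Lemma~\ref{lem:backlog} applies with a constant $\delta$ and gives
$\E|X_P|\le C(1+\E|X_S|/K)$. With the preceding lower bounds, this gives those on
$\E|X_S|$.
\end{proof}

By part (c), lowering the weights of the $d$ classes of any basis reduces all the
other classes to a logarithmic size, while the total number of flows keeps its
optimal order. By Theorem~\ref{thm:best}(a), no stable policy can confine the
congestion of order $1/\eps$ to fewer than $d$ classes.

\paragraph{Example: a tree network.}
Two classes have access links of capacities $c_1,c_2<1$ and share a link of
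capacity $1$. Suppose that only the shared link is critical and that class $1$
surges. It spans, but it does not fill, because $c_1<1$. For $K\ge K_\eps$, class
$2$ holds order $\lge$ flows, and no stable policy achieves a smaller order.

\paragraph{Example: a linear network.}
There are two links of capacity $1$. Class $1$ uses both, and classes $2$ and $3$
use one each. Suppose that both links are critical. If class $1$ alone surges,
then $\Delta=1$. Taking $\omega_1=1$ and going from $K=1$ to a large $K$ only
lowers $\E|V|$ from about $2/\eps$ to about $1/\eps$. If classes $1$ and $2$
surge, then $\Delta=0$, and class $3$ holds $O(\lge)$ flows for $K\ge K_\eps$.

\paragraph{Example: a switch.}
There are $n$ input links and $n$ output links, all critical and of capacity $1$,
with one class for each input--output pair. The surging classes are the edges of
a bipartite graph on the $2n$ links. The rank of its incidence matrix is $2n$
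minus its number of connected components, so $\Delta$ is the number of components
minus one. By Birkhoff's theorem, the surging classes fill if and only if the
graph has a perfect matching.

\section{Residual backlog of a single surging class}\label{sec:one}

We now return to the original units and to the limit $K=\infty$. Let $S=\{1\}$
and $\omega_1=1$. The averaged equation of \citet{FJP11} is, for $u>0$,
\begin{equation}\label{eq:ode}
\dot u=\mu_1\bigl(\rho_1-\bar\phi(u)\bigr),\qquad
\bar\phi(z)=\sum_y\phi_1(z,y)\,\pi^z(y),
\end{equation}
where $\pi^z$ is the stationary distribution of $U^z$. Fix positive loads
$\rho_j$, $j\in P$, that leave spare capacity on every link. In this section,
constants may depend on these loads. The bandwidth available to class $1$ on a
link $\ell$ of its route is
\[
R_\ell=\frac1{A_{\ell1}}\Bigl(c_\ell-\sum_{j\in P}A_{\ell j}\rho_j\Bigr).
\]
Let $z^*=\sup\{z>0:\bar\phi(z)\le\rho_1\}$, so that solutions of \eqref{eq:ode}
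decrease above $z^*$.

\begin{theorem}\label{thm:one}
Suppose that class $1$ uses at least two links, and that the smallest value $R$
of the $R_\ell$ is attained at only one of them. Let $R'>R$ be the next smallest
value. Then either $\bar\phi(z)=R$ for all $z>0$, or
\[
e^{-Cz}\le R-\bar\phi(z)\le(R/R')^{z-o(z)}\qquad(z\to\infty).
\]
In the second case, as $\rho_1\uparrow R$,
\[
\gamma\log\frac1{R-\rho_1}\le z^*\le\frac{1+o(1)}{\log(R'/R)}\,\log\frac1{R-\rho_1}.
\]
\end{theorem}

\begin{proof}
The process $U^z$ does not depend on $\rho_1$, so we may take $\rho_1=R/2$ to
study $\bar\phi$. The load then has the form \eqref{eq:load} for a fixed $\eps$,
possibly with $T$ empty. Proposition~\ref{prop:exp} applies with class $1$ frozen
and $L_0=z\log(R/\rho_1)$. Let $\ell$ be the link with $R_\ell=R$. Since
$\E\phi_j(z,U^z)=\rho_j$ for $j\in P$,
\begin{equation}\label{eq:loss}
A_{\ell1}\bigl(R-\bar\phi(z)\bigr)=\E\bigl[c_\ell-(A\phi(z,U^z))_\ell\bigr]\ge0 .
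\end{equation}

Suppose that $\phi(z,y)$ does not saturate $\ell$. The vector $(R',\rho_P)$
satisfies all the other constraints, so the segment from $\phi(z,y)$ to this
vector starts inside $\CC$. By concavity and the optimality of $\phi(z,y)$, we
get $L(z,y)\ge z\log(R'/\rho_1)$. Markov's inequality and \eqref{eq:loss} now
give, for each $\theta\in(0,1)$,
\[
R-\bar\phi(z)\le C_\theta\,(R/\rho_1)^z\,(R'/\rho_1)^{-\theta z}.
\]
Letting $\theta\to1$ proves the upper bound.

Suppose next that $\bar\phi(z_0)<R$ for some $z_0>0$. By \eqref{eq:loss}, link
$\ell$ is unsaturated in some state $(z_0,y^0)$. The allocation $\phi$ is
homogeneous of degree $0$, and it is continuous on the vectors with a given
support. Hence, for large $z$, the unused capacity of $\ell$ is at least $\gamma$
in the state $(z,y^1)$, where $y^1=\lceil zy^0/z_0\rceil$. It suffices to show
that $\pi^z(y^1)\ge e^{-Cz}$.

By Lemma~\ref{lem:backlog}, some state $y^2$ with $n=|y^2|\le Cz$ has
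$\pi^z(y^2)\ge\gamma z^{-N}$. The rates are bounded, so a transition from $y$ to
$y'$ at rate $a$ implies $\pi^z(y')\ge\gamma a\,\pi^z(y)$. Go from $y^2$ to $0$
by always removing a flow from a largest class $j$. The relation $v_j=q_j\phi_j$
of Step 4 gives $\phi_j\ge\gamma y_j/(z+|y|)\ge\gamma|y|/z$ along this path.
Therefore
\[
\pi^z(0)\ge\pi^z(y^2)\,\gamma^n\,n!/z^n\ge\pi^z(y^2)\,\gamma^ne^{-z}\ge e^{-Cz}.
\]
Going from $0$ to $y^1$ by $|y^1|\le Cz$ arrivals gives $\pi^z(y^1)\ge e^{-Cz}$.
The bounds on $z^*$ follow from those on $\bar\phi$.
\end{proof}

\paragraph{Example: the linear network with one bottleneck.}
Take the linear network of Section~\ref{sec:best} with $\rho_2>\rho_3$, so that
$R=1-\rho_2$ and $R'=1-\rho_3$. Here $\phi_1=z/(z+|y|)$, and each nonempty
protected class receives $|y|/(z+|y|)$. As in \citet{MR00}, the process $U^z$ is
reversible, with
\[
\pi^z(y)=\frac1{G(z)}\binom{z+|y|}{|y|}\rho_2^{y_2}\rho_3^{y_3},\qquad
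G(z)=\frac{\rho_2R^{-z-1}-\rho_3(R')^{-z-1}}{\rho_2-\rho_3}.
\]
Hence $\bar\phi(z)=G(z-1)/G(z)$, that is,
\[
R-\bar\phi(z)=\frac{\rho_3(R'-R)}{\rho_2(R'/R)^{z+1}-\rho_3}.
\]
Both upper bounds of Theorem~\ref{thm:one} are therefore attained. For
$RR'<\rho_1<R$, the point $z^*$ is the unique equilibrium of \eqref{eq:ode}.
Jensen's inequality applied to $\rho_2=\E\phi_2$ shows that
$\E|U^{z^*}|\ge\rho_2z^*/R$, so the protected classes hold a logarithmic number
of flows at this equilibrium. Since class $1$ spans and fills, the best policy
keeps their mean number bounded. In the averaged system, the logarithmic gap in
the last row of the table of the introduction can thus occur.

\section{Conclusions}\label{sec:concl}

We have measured the long-run protection that the priority scaling gives near
capacity, in proportionally fair networks with Poisson arrivals and exponential
flow sizes. If the surging routes do not span on the critical links, no stable
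policy keeps the protected classes below the order $1/\eps$. If they span, any
sufficiently small weight reduces these classes to $O(\lge)$ flows. This order is
optimal unless the surging classes can fill the critical links by themselves.

Several questions remain. When several surging classes span and fill, we have not
characterized the networks in which the priority scaling itself avoids the
logarithm. We do not know whether \eqref{eq:fine} holds without its condition on
the weights. Finally, Step 1 uses both the logarithmic utility and the
exponential flow sizes. The spanning and filling conditions involve neither,
which suggests looking for the same classification under other $\alpha$-fair
allocations and general size distributions.

\end{document}
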